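# The Price of Superlinear Convergence for a Proximal Newton-Type Method under Hölder Metric Subregularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mordukhovich, Yuan, Zeng and Zhang proved superlinear convergence of an inexact proximal Newton-type method for composite convex optimization under metric $q$-subregularity. At an iterate with residual $r$, their method shifts the Hessian by a multiple of $r^\rho$ and solves the subproblem to accuracy $O(r^{1+\varrho})$. We determine the worst-case cost of these subproblems for $\frac12<q\le1$, $1-q<\rho\le q$ and $\varrho\ge\rho$. We consider deterministic implementations that use gradients, Hessian-vector products and proximal mappings, in unrestricted dimension and with a fixed, sufficiently large subregularity modulus. Put
$$\gamma:=\min\{\rho/2,\ 1+\varrho-(1+q)(\rho+q)/2\}.$$
If $\gamma>0$, every such implementation needs $\varepsilon^{-\gamma+o(1)}$ oracle calls to reach residual $\varepsilon$. This is polynomially more than an accelerated first-order method needs on the original problem. The exponent vanishes only for $q=1$ and $\varrho=\rho$. In that case, if proximal step sizes are at most one, $(\log(1/\varepsilon))^{3/2-o(1)}$ calls are necessary, although the original problem takes $O(\log(1/\varepsilon))$. An inner solver based on continuation attains both exponents, $\gamma$ and $3/2$, near the solution set.

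## 1 Introduction

This paper concerns the composite convex optimization problem
$$\min_{x\in\mathbb R^n}\ F(x):=f(x)+g(x),\tag{1.1}$$
where the loss $f$ is smooth and the regularizer $g$ has a computable proximal mapping. The solution set $\mathcal X^*$ need not be a singleton. Optimality is measured by the prox-gradient mapping $\mathcal G(x):=x-\operatorname{Prox}_g(x-\nabla f(x))$.

We study Algorithm 1 of Mordukhovich, Yuan, Zeng and Zhang [11] with exact Hessians, and call it *the method*. At an iterate $x^k$ it sets
$$r_k:=\|\mathcal G(x^k)\|,\qquad \alpha_k:=\min\{\bar\alpha,c\,r_k^\rho\},\qquad \tau_k:=\nu\min\{r_k,r_k^{1+\varrho}\}.$$
With $H_k:=\nabla^2f(x^k)+\alpha_kI$, it forms the model
$$Q_k(x):=f(x^k)+\langle\nabla f(x^k),x-x^k\rangle+\tfrac12\langle H_k(x-x^k),x-x^k\rangle+g(x).\tag{1.2}$$
Let $R_k(x):=x-\operatorname{Prox}_g\big(x-\nabla f(x^k)-H_k(x-x^k)\big)$. An *inner solver* must supply a point $\hat x^k$ with
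$$\|R_k(\hat x^k)\|\le\tau_k\quad\text{and}\quad Q_k(\hat x^k)\le Q_k(x^k).\tag{1.3}$$
The next iterate is $x^k+t_kd^k$, where $d^k:=\hat x^k-x^k$. If $\hat x^k$ passes a residual-based acceptance test, then $t_k=1$. Otherwise $t_k$ is found by backtracking from $1$ until $F(x^k+t_kd^k)\le F(x^k)-\theta\alpha_kt_k\|d^k\|^2$.

Tests like (1.3) were used by Byrd, Nocedal and Oztoprak [3], and by Yue, Zhou and So [21] under the Luo–Tseng error bound. Theorem 4.1 of [11] gives $r_{k+1}=O(r_k^{\rho+q})$ under metric $q$-subregularity of $\partial F$, for $q\in(\frac12,1]$, $\rho\in[\frac12,q]$ and $\varrho\ge\rho$. Later work treats nonconvex losses [9, 18]. Lee and Wright [8] cover generalized equations and Hölder continuous Hessians, keeping a residual test with $\varrho=\rho$.

All of these rates count outer iterations. The experiments in [11] show that a larger $\rho=\varrho$ saves outer iterations at the expense of inner ones, but that paper does not quantify the trade-off. Bounds on inner work are known for other stopping rules [7, 10, 17]. For (1.3), the $\alpha_k$-strong convexity of $Q_k$ gives the generic bound $O(r_k^{-\rho/2}\log(1/r_k))$. We know of no published lower bound. It is therefore natural to ask whether a good inner solver can turn the fast outer convergence into a competitive bound on total work. We show that, in the following setting, it cannot.

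**Assumption 1.1.** The constants $q\in(\frac12,1]$, $L\ge1$ and $\kappa\ge160$ are fixed.

**(i)** The function $f\colon\mathbb R^n\to\mathbb R$ is convex and $C^2$, and $\nabla f$ and $\nabla^2f$ are $L$-Lipschitz.

**(ii)** The function $g$ is proper, l.s.c., convex, and continuous on its domain.

**(iii)** For some $\bar x\in\mathcal X^*$ and all $x$ in the open unit ball $\mathbb B_1(\bar x)$,
$$\operatorname{dist}(x;\mathcal X^*)\le\kappa\operatorname{dist}(0;\partial F(x))^q.\tag{1.4}$$

The parameters of the method are also fixed, with
$$1-q<\rho\le q,\qquad \varrho\ge\rho,\qquad c,\bar\alpha>0,\qquad \nu\in(0,1),\qquad \theta\in(0,\tfrac12].$$
This includes all the exponents allowed in [11, Theorem 4.1]. Set
$$\omega:=\rho+q\in(1,2],\qquad \gamma:=\min\Big\{\frac\rho2,\ 1+\varrho-\frac{(1+q)\omega}2\Big\}.$$
Both $\gamma$ and $1+\varrho-\omega$ vanish in the *borderline case* $q=1$, $\varrho=\rho$, and both are positive otherwise. The borderline case includes the quadratically convergent choice $\rho=\varrho=1$.

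**Definition 1.1.** An *oracle call* at $z$ with step size $\lambda>0$ returns $f(z)$, $g(z)$, $\nabla f(z)$, $\operatorname{Prox}_{\lambda g}(z)$, and the product $\nabla^2f(z')z$ for a chosen point $z'$. An *implementation* is a deterministic procedure that accesses the problem only through such calls and produces a run of the method, for every problem satisfying Assumption 1.1 and every $x^0\in\operatorname{dom}g$. It may know all the constants and the target accuracy, query arbitrary points, and retain all past information.

Our results are as follows.

**(1)** Outside the borderline case, every implementation needs $\varepsilon^{-\gamma+o(1)}$ calls in the worst case to reach $r_k\le\varepsilon$, even with arbitrary step sizes (Theorem 4.1). Problem (1.1) itself takes only $\varepsilon^{-(1-q)/2+o(1)}$ calls, and $\gamma>(1-q)/2$. For $\rho=\varrho=q$, the choice with the highest outer order in [11, Theorem 4.1], we have $\gamma=\min\{q/2,1-q^2\}$. At $q=\frac34$ the two exponents are $\frac38$ and $\frac18$.

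**(2)** In the borderline case, with $\kappa\ge25600\,\nu/c$ and step sizes at most one, every implementation needs
$$\Omega\big(\log^{3/2}(1/\varepsilon)/\log^*(1/\varepsilon)\big)$$
calls in the worst case (Theorem 5.1). Here $\log^*m$ is the number of applications of $\log_2$ needed to bring $m$ to at most $1$.

**(3)** Both exponents are sharp. Near $\bar x$, an inner solver with step sizes at most one satisfies (1.3) after $O(r_k^{-\gamma}\log^{7/2}(1/r_k))$ calls. In the borderline case it needs $O(\log^{3/2}(1/r_k)\log\log(1/r_k))$ calls (Theorem 6.1).

The lower bounds hold for whole runs whose initial residual stays bounded away from zero as $\varepsilon\to0$. Thus an implementation cannot use the slack in its early subproblems to avoid the expensive one. As usual in oracle complexity, the hard problem and its dimension depend on $\varepsilon$.

Several tools are classical. Resisting oracles and maxima of shifted coordinates come from Nemirovski and Yudin [13], and chain quadratics appear in [14]. Our chain terminology follows [4], and proximal oracles are treated in [19]. The upper bound borrows the use of regularization to make gradients small [15, 1, 6] and the idea of geometric continuation, as in [20].

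Section 2 collects preliminary estimates. Section 3 reduces lower bounds for whole runs to properties of a single problem. Sections 4 and 5 construct the hard problems, and Section 6 presents the matching solver.

## 2 Preliminaries from Convex Analysis and First-Order Methods

Implied constants in $O(\cdot)$, $\Omega(\cdot)$ and $\asymp$ depend only on the fixed parameters, and never on the dimension. We write $a_+:=\max\{a,0\}$, and $\delta_W$ is the indicator function of $W$.

**Proposition 2.1.** *Under Assumption 1.1 the following hold.*

**(i)** *The mapping $\mathcal G$ is $(2+\sup\|\nabla^2f\|)$-Lipschitz. Moreover, $\|\mathcal G(z)\|\le\operatorname{dist}(0;\partial F(z))$ and $\|R_k(z)\|\le\operatorname{dist}(0;\partial Q_k(z))$.*

**(ii)** *If $\beta>0$ and $\beta(y-z)\in\partial F(z)$, then $\|y-z\|\le\operatorname{dist}(y;\mathcal X^*)$.*

**(iii)** *If $x\in\mathbb B_{1/2}(\bar x)$ and $r:=\|\mathcal G(x)\|<\frac12$, then $\operatorname{dist}(x;\mathcal X^*)\le r+\kappa(1+L)^qr^q$.*

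**(iv)** *If (1.3) holds and $\alpha_k\le1$, then at $\tilde x^k:=\hat x^k-R_k(\hat x^k)$ there is $e^k\in\partial Q_k(\tilde x^k)$ with $\|e^k\|\le\max\{1,\|\nabla^2f(x^k)\|\}\tau_k$.*

*Proof.* Assertion (i) follows from nonexpansiveness of $\operatorname{Prox}_g$; see [5] and [11, Proposition 2.1]. In (ii), monotonicity gives $\langle y-z,z-\pi\rangle\ge0$ for all $\pi\in\mathcal X^*$, so $\|y-z\|\le\|y-\pi\|$. For (iii), apply (1.4) at $x':=x-\mathcal G(x)$, where $\mathcal G(x)+\nabla f(x')-\nabla f(x)\in\partial F(x')$. For (iv), the definition of $R_k$ gives $(I-H_k)R_k(\hat x^k)\in\partial Q_k(\tilde x^k)$. ∎

Suppose that $f$ is quadratic. Then $Q_k=F+\frac{\alpha_k}2\|\cdot-x^k\|^2$. Since $\theta\le\frac12$, the second condition in (1.3) makes the line search accept the unit step. Hence $x^{k+1}=\hat x^k$ in either branch of the method. By (iv), and by (ii) with $y=x^k+e^k/\alpha_k$,
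$$\xi^k:=e^k-\alpha_k(\tilde x^k-x^k)\in\partial F(\tilde x^k),\qquad \|\xi^k\|\le\alpha_k\operatorname{dist}(x^k;\mathcal X^*)+\|e^k\|.\tag{2.1}$$

**Lemma 2.1.** *Let $\Phi=\varphi+g$, where $\varphi$ is $\mu$-strongly convex with $L'$-Lipschitz gradient. Suppose that a point within distance $R$ of the minimizer is given. Then*
$$O\big(\sqrt{L'/\mu}\,\log(2+L'R/\zeta)\big)$$
*evaluations of $\nabla\varphi$ and $\operatorname{Prox}_{g/L'}$ produce $z$ and $e\in\partial\Phi(z)$ with $\|e\|\le\zeta$.*

*Proof.* Let $z^*$ be the minimizer. After $j$ steps from $z_0$, FISTA has objective gap at most $2L'\|z_0-z^*\|^2/(j+1)^2$ [2, Theorem 4.4]. By strong convexity, $\lceil4\sqrt{L'/\mu}\rceil$ steps halve the distance to $z^*$. Restart until a point $z'$ within $\zeta/(4L')$ of $z^*$ is guaranteed, and let $z$ be the proximal gradient step from $z'$. This step is nonexpansive and fixes $z^*$, so $\|z-z'\|\le\zeta/(2L')$. Take $e:=L'(z'-z)+\nabla\varphi(z)-\nabla\varphi(z')$. ∎

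Our benchmark is a version of the known restart bounds [12, 16]. We include a proof for the residual used here.

**Proposition 2.2.** *Under Assumption 1.1, let $\|x^0-\bar x\|\le\frac18$ and $\varepsilon\in(0,\frac12)$. Using step sizes at most one, a point with $\|\mathcal G\|\le\varepsilon$ can be found in $O(\log(1/\varepsilon))$ calls if $q=1$, and in $O(\varepsilon^{-(1-q)/2}\log^2(1/\varepsilon))$ calls if $q<1$.*

*Proof.* Put $\beta:=\varepsilon^{1-q}/(4\kappa)$, and start with $y=x^0$ and $D=\frac18$. Given $\operatorname{dist}(y;\mathcal X^*)\le D$, apply Lemma 2.1 to $F+\frac\beta2\|\cdot-y\|^2$. In $O(\beta^{-1/2}\log(2/\beta))$ calls it gives $z,v$ with $\|v\|\le D$ and $\beta(y+v-z)\in\partial F(z)$. By Proposition 2.1(ii), this subgradient has norm at most $2\beta D$, and $\|z-y\|\le3D$.

Stop if $2\beta D\le\varepsilon$. Otherwise $\operatorname{dist}(z;\mathcal X^*)\le\kappa(2\beta D)^q\le D/2$, and we repeat with $(z,D/2)$. The total displacement is at most $\frac34$, so (1.4) always applies. There are $O(\log(1/\varepsilon))$ rounds. ∎

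## 3 A Reduction Principle for Lower Bounds

Both hard problems have a distinguished coordinate $h$. We show that every run descends along this coordinate at a predictable rate, whatever the inner solver does. An obstacle can then be placed at a scale that the run must visit.

**Definition 3.1.** A problem satisfying Assumption 1.1, in the variables $x=(h,w)\in\mathbb R\times\mathbb R^M$, is a *$\Delta$-ramp* if the following hold.

**(a)** The loss is a convex quadratic function of $w$ alone, with $\|\nabla^2f\|\le1$. Also, $\operatorname{dom}g=\mathbb R\times W$ with $0\in W$, and (1.4) holds for all $x$.

**(b)** The first coordinate $t$ of every element of $\partial g(h,w)$ satisfies $t\ge0$ and $h\le\kappa t^q$. If $t>0$, then also $h\ge\kappa t^q/16-\Delta$.

**(c)** We have $\operatorname{dist}((h,w);\mathcal X^*)\le h_++\Delta$ on $\operatorname{dom}g$.

**(d)** For every $h$, the $w$-component of $\mathcal G(h,0)$ has norm at most $\Delta$.

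A point $x=(h,w)\in\operatorname{dom}g$ is *regular* if $0<\|\mathcal G(x)\|\le1$ and $h\ge\kappa\|\mathcal G(x)\|^q/200$.

Applying (b) to $\mathcal G(x)-\nabla f(x)\in\partial g(x-\mathcal G(x))$ gives
$$h\le(1+\kappa)\|\mathcal G(x)\|^q\quad\text{whenever }\|\mathcal G(x)\|\le1.\tag{3.1}$$
Thus $h\asymp\|\mathcal G(x)\|^q$ at regular points. Throughout this section we assume that
$$\kappa\ge25600\,\nu/c\quad\text{in the borderline case.}\tag{3.2}$$

**Lemma 3.1.** *There is $\bar r>0$, depending only on the fixed parameters, with the following property. Let $x^k=(h_k,w^k)$ be a regular point of a $\Delta$-ramp, with $r_k\le\bar r$ and $\Delta\le h_k$. Put $\sigma_k:=\alpha_kh_k$, and let $\hat x^k$ satisfy (1.3).*

**(i)** *We have $\sigma_k\asymp r_k^\omega$ and $\|e^k\|\le\tau_k\le\sigma_k/128$. The first coordinate $t$ of $\xi^k$ lies in $[\sigma_k/2,3\sigma_k]$.*

**(ii)** *If also $\Delta\le\kappa\sigma_k^q/128$, then $x^{k+1}$ is regular and $r_{k+1}\asymp r_k^\omega$.*

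*Proof.* For small $\bar r$ we have $\alpha_k=cr_k^\rho\le1$, so $\sigma_k\asymp r_k^\omega$ and $\|e^k\|\le\tau_k$. Regularity gives
$$\tau_k/\sigma_k\le\frac{200\nu}{c\kappa}\,r_k^{1+\varrho-\omega}.$$
This is at most $1/128$, by (3.2) in the borderline case and for small $\bar r$ otherwise. Since $\omega>1$, we may also assume that $3\sigma_k\le1$ and $\kappa\sigma_k^q\le h_k/4$.

Let $\tilde h$ be the first coordinate of $\tilde x^k$. By (2.1),
$$|t-\sigma_k+\alpha_k\tilde h|\le\tau_k.$$
If $t<\sigma_k/2$, then (b) gives $\tilde h\le h_k/4$. Hence $t\ge\frac34\sigma_k-\tau_k$, a contradiction. Therefore $t\ge\sigma_k/2$. Now (b) gives $\tilde h\ge-\Delta\ge-h_k$, so $t\le2\sigma_k+\tau_k$. This proves (i).

By (2.1) and (c), $\|\xi^k\|\le2\sigma_k+\tau_k$. Since $\|x^{k+1}-\tilde x^k\|\le\tau_k$, Proposition 2.1(i) yields $r_{k+1}\le2\sigma_k+4\tau_k\le3\sigma_k$. Under the hypothesis of (ii), property (b) gives
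$$h_{k+1}\ge\frac{\kappa\sigma_k^q}{32}-\Delta-\tau_k\ge\frac{\kappa\sigma_k^q}{64}\ge\frac{\kappa r_{k+1}^q}{192}.$$
Together with (3.1), this shows that $r_{k+1}\asymp\sigma_k$ and that $x^{k+1}$ is regular. ∎

Let $V_j$ be the subspace of points $(h,w)$ with $w_i=0$ for all $i>j$.

**Definition 3.2.** Let $\Lambda$ be a positive integer. A ramp is a *$\Lambda$-chain* if $z\in V_j$ implies that $\nabla f(z)$, $(\nabla^2f)z$ and $\operatorname{Prox}_{\lambda g}(z)$ lie in $V_{j+\Lambda}$, for all $j\ge0$ and all permitted step sizes $\lambda$. It has a *barrier on $[\varepsilon,r]$* if the last coordinate of $\tilde x^k$ is nonzero whenever $x^k$ is regular, $r_k\in[\varepsilon,r]$, and (1.3) holds.

**Proposition 3.1.** *Fix $\iota\in(0,1]$ and $\delta>0$, and write $\varepsilon=r^{1+\iota}$. Suppose that for every small $r$ there is a $\Delta$-ramp on $\mathbb R\times\mathbb R^M$ that is a $\Lambda$-chain with a barrier on $[\varepsilon,r]$. The quantities $M,\Lambda,\Delta$ may depend on $r$, subject to $\Delta=o(\varepsilon^q)$.*

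*Then there is $r_*>0$ such that the following holds for all small $r$. For every implementation using the permitted step sizes, there is a problem on $\mathbb R^{2M+1}$ on which it makes at least $M/\Lambda-2$ calls before producing an iterate with residual at most $\varepsilon$. This problem satisfies Assumption 1.1, has a quadratic loss, and obeys (1.4) globally. The starting point satisfies $\operatorname{dist}(x^0;\mathcal X^*)\le\delta$ and $r_0\ge r_*$.*

*Proof.* **Step 1: every run meets the barrier.** Let $\bar\ell$ be a large constant. For small $r$, choose an integer $k\ge0$ and $\ell_0\in[\bar\ell,\omega\bar\ell)$ with
$$\omega^k\ell_0=(1+\iota/2)\log(1/r).$$
Start at $x^0:=(h_0,0)$, where $h_0:=\exp(-q\ell_0)$.

Let $t$ be the first coordinate of $\mathcal G(x^0)$. By (b), $h_0\le t+\kappa t^q$, so $t$ is bounded below by a positive constant $r_*$ independent of $r$. For small $r$ we thus have $\Delta\le t$. Then (b) gives $h_0\ge\kappa t^q/16$, and (d) gives $t\le r_0\le2t$. For large $\bar\ell$, the point $x^0$ is therefore regular, and (c) puts it within $\delta$ of $\mathcal X^*$.

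Put $\ell_j:=q^{-1}\log(1/h_j)$. As long as Lemma 3.1(ii) applies, both $\ell_j-\log(1/r_j)$ and $\ell_{j+1}-\omega\ell_j$ are $O(1)$. Hence $|\log(1/r_j)-\omega^j\ell_0|\le C\omega^j$, with $C$ independent of $\bar\ell$. For $\bar\ell\ge5C/\iota$ this gives
$$(1-\iota/5)\,\omega^j\ell_0\le\log(1/r_j)\le(1+\iota/5)\,\omega^j\ell_0.\tag{3.3}$$
If $j<k$ and $\bar\ell$ is large, (3.3) implies $r_j\le\bar r$ and $r_j^\omega>\varepsilon$. Since $\Delta=o(\varepsilon^q)$, Lemma 3.1(ii) does apply at $x^j$. By induction, $x^0,\dots,x^k$ are regular and satisfy (3.3). In particular, all their residuals exceed $\varepsilon$, and $r_k\le r$. Thus the last coordinate of $\tilde x^k$ is nonzero in every run.

**Step 2: rotated copies.** Let $U\in\mathbb R^{2M\times M}$ have orthonormal columns $u_1,\dots,u_M$, and put $\Pi(h,w):=(h,U^Tw)$. Consider the problem $(f\circ\Pi,g\circ\Pi)$, started at $(h_0,0)$. Since $\Pi\Pi^T=I$, distances to the solution set, subgradient norms and residuals at $x$ equal those of the ramp at $\Pi x$. Also,
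$$\operatorname{Prox}_{\lambda g\circ\Pi}(z)=z+\Pi^T\big(\operatorname{Prox}_{\lambda g}(\Pi z)-\Pi z\big).$$
The subproblem splits orthogonally along $\ker\Pi$ and its complement. Discarding the $\ker\Pi$ part increases neither $\|R_j(\hat x^j)\|$ nor $Q_j(\hat x^j)$, and leaves $Q_j(x^j)$ unchanged. Therefore $\Pi$ maps every run on the copy to a run on the ramp, and it maps the points $\tilde x^j$ accordingly.

**Step 3: the resisting oracle.** Let $T$ be the largest integer with $(T+2)\Lambda<M$. We may assume that $T\ge0$. At call number $i\le T$, made at $z_i$, fix the columns $u_{(i-1)\Lambda+1},\dots,u_{i\Lambda}$ orthogonal to the $w$-parts of $z_1,\dots,z_i$. All later columns will be orthogonal to these vectors as well. Then $\Pi z_i\in V_{(i-1)\Lambda}$, and by the chain property the answer depends only on the columns already fixed.

Suppose that the implementation outputs $\hat x^k$ after at most $T$ calls. Choose the remaining columns orthogonal to the $w$-parts of all queries and of $x^k$ and $\hat x^k$. Dimension $2M$ leaves room for all these choices. Then $\Pi x^k,\Pi\hat x^k\in V_{T\Lambda}$, and
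$$\Pi\tilde x^k=\operatorname{Prox}_g\big(\Pi\hat x^k-\nabla f(\Pi\hat x^k)-\alpha_k\Pi(\hat x^k-x^k)\big)\in V_{(T+2)\Lambda}.$$
Its last coordinate is zero, contrary to Step 1. So the implementation makes a further call. Completing $U$ consistently gives a problem on which it makes at least $T+1\ge M/\Lambda-2$ calls. ∎

## 4 A Polynomial Lower Bound under Metric $q$-Subregularity

In this section $\gamma>0$ and all step sizes are permitted. A plain chain quadratic would violate (1.4), because its conditioning deteriorates with its length. We therefore give each link a slack variable that is charged to the coordinate $h$. A monotonicity constraint bounds the total charge without revealing new coordinates.

Fix $0<\iota<\min\{\gamma/3,(\omega-1)/2\}$. For small $r$, set $\varepsilon:=r^{1+\iota}$ and
$$N:=\lfloor r^{-\gamma+3\iota}\rfloor,\qquad b:=r^\omega,\qquad s:=\sqrt{b^{q-1}/N},\qquad A:=\sqrt{Nb^{1+q}}.$$
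Thus $sA=b^q$. Write $w=(y_1,v_1,y_2,\dots,v_{N-1},y_N)\in\mathbb R^{2N-1}$, and define
$$W:=\Big\{w\ \Big|\ A\ge y_1\ge\dots\ge y_N\ge0,\ \ v\ge0,\ \ \sum_iv_i\le A\Big\},$$
$$u_i(w):=y_i-y_{i+1}-v_i\quad(1\le i<N),\qquad \psi(w):=s\Big(A-y_1+\sum_iv_i\Big).$$
With $\kappa_1:=\kappa/16$ and $\varphi(S):=\frac q{1+q}\kappa_1^{-1/q}S_+^{1+1/q}$, the problem is
$$f(h,w):=\tfrac1{10}\|u(w)\|^2,\qquad g(h,w):=\varphi(h+\psi(w))+\delta_W(w).\tag{4.1}$$

**Lemma 4.1.** *For small $r$, problem (4.1) is a $\Delta$-ramp with $\Delta:=3sA+2A=o(\varepsilon^q)$. It is a $2$-chain for all step sizes.*

*Proof.* Since $N\le r^{-\rho}$, both $A$ and $sA$ are at most $r^{q(1+\omega)/2}$. Hence $\Delta=o(\varepsilon^q)$.

The linear map $u$ has squared norm at most $5$, so $\|\nabla^2f\|\le1$. Each $u_i$ involves three consecutive coordinates of $w$. Thus $\nabla f(z)=(\nabla^2f)z\in V_{j+2}$ for $z\in V_j$. For $j\ge1$, setting the coordinates beyond $j$ to zero preserves $W$ and does not increase $g$. Therefore $\operatorname{Prox}_{\lambda g}$ maps $V_j$ into itself for all $\lambda>0$. This proves the chain property. It also proves (d), since $\nabla f(h,0)=0$ and $\operatorname{Prox}_g(h,0)\in V_1\cap\operatorname{dom}g$.

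Write $S:=h+\psi(w)$. The first coordinate of a subgradient of $g$ is $t=\varphi'(S)$, so $S_+=\kappa_1t^q$. Since $0\le\psi\le2sA$ on $W$, property (b) follows.

The optimal value is zero, and $\mathcal X^*$ consists of the feasible points with $u=0$ and $S\le0$. Given a feasible $x$, replace each $v_i$ by $y_i-y_{i+1}$. The new point is feasible, has $u=0$, and lies at distance $\|u\|\le2A$ from $x$. The change in $\psi$ is $s\sum_iu_i\le\min\{s\sqrt N\|u\|,sA\}$. Lowering $h$ then gives
$$\operatorname{dist}(x;\mathcal X^*)\le S_++\|u\|+\min\{s\sqrt N\|u\|,sA\}.\tag{4.2}$$
This implies (c).

It remains to prove (1.4). Put $p:=q/(1+q)\le\frac12$. By the choice of $s$ and $A$,
$$\min\{s\sqrt N\|u\|,sA\}\le(s\sqrt N\|u\|)^{2p}(sA)^{1-2p}=\|u\|^{2p}.$$
For small $r$ we have $\|u\|\le1$, and so $\|u\|\le\|u\|^{2p}\le\sqrt{10}\,F(x)^p$. Also $S_+\le\sqrt3\,\kappa_1^{1/(1+q)}F(x)^p$. As $\kappa\ge160$, estimate (4.2) yields
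$$\operatorname{dist}(x;\mathcal X^*)\le\Big(\tfrac{\sqrt3}4\kappa^{1/(1+q)}+2\sqrt{10}\Big)F(x)^p\le\kappa^{1/(1+q)}F(x)^p.$$
By convexity, $F(x)\le\|\xi\|\operatorname{dist}(x;\mathcal X^*)$ for all $\xi\in\partial F(x)$. Substituting this bound gives (1.4). ∎

**Lemma 4.2.** *For small $r$, problem (4.1) has a barrier on $[\varepsilon,r]$.*

*Proof.* Let $x^k$ be regular with $r_k\in[\varepsilon,r]$. Suppose that $\tilde x^k=(\tilde h,\tilde w)$ has $\tilde y_N=0$. Lemma 3.1(i) applies because $\Delta=o(\varepsilon^q)$. It shows that the first coordinate of $\xi^k$ satisfies $t=\Omega(\varepsilon^\omega)$, and hence $t=\Omega(br^{2\iota})$.

Let $w^*\in W$ have $y_1=\dots=y_N=A$ and $v=0$, and put $d:=(0,w^*-\tilde w)$. The affine maps $u$ and $\psi$ vanish at $w^*$. Therefore
$$\langle\xi^k,d\rangle\le F'(\tilde x^k;d)=-\tfrac15\|u(\tilde w)\|^2-t\,\psi(\tilde w).$$
The diameter of $W$ is at most $2A\sqrt N=2Nb^{(1+q)/2}$. Using (2.1) and $w^k,\tilde w\in W$, we obtain
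$$\tfrac15\|u(\tilde w)\|^2+t\,\psi(\tilde w)\le2Nb^{(1+q)/2}\tau_k+4N^2b^{1+q}\alpha_k.\tag{4.3}$$

On the other hand, $\psi(\tilde w)/s+\sum_iu_i(\tilde w)=A-\tilde y_N=A$. Hence either $\psi(\tilde w)\ge sA/2=b^q/2$, or $\|u(\tilde w)\|^2\ge A^2/(4N)=b^{1+q}/4$. In both cases the left side of (4.3) is $\Omega(b^{1+q}r^{2\iota})$. Dividing by $b^{1+q}$ gives
$$r^{2\iota}=O\big(Nr^{1+\varrho-(1+q)\omega/2}+N^2r^\rho\big)=O\big(Nr^\gamma+N^2r^{2\gamma}\big)=O(r^{3\iota}).$$
This is impossible for small $r$. ∎

**Theorem 4.1.** *Let the parameters be as in Section 1, with $q<1$ or $\varrho>\rho$. For every $\gamma'<\gamma$ and $\delta>0$ there is $r_*>0$ such that the following holds for all sufficiently small $\varepsilon$.*

*For every implementation, with arbitrary step sizes, there are a problem and a starting point on which it makes at least $\varepsilon^{-\gamma'}$ calls before producing an iterate with residual at most $\varepsilon$. The problem satisfies Assumption 1.1, has dimension $O(\varepsilon^{-\gamma})$ and a quadratic loss, and obeys (1.4) globally. The starting point satisfies $\operatorname{dist}(x^0;\mathcal X^*)\le\delta$ and $r_0\ge r_*$.*

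*Proof.* Lemmas 4.1 and 4.2 allow us to apply Proposition 3.1 with $M=2N-1$ and $\Lambda=2$. It gives at least $N-3$ calls, where $N=\lfloor\varepsilon^{-(\gamma-3\iota)/(1+\iota)}\rfloor$. Choose $\iota$ so small that $(\gamma-3\iota)/(1+\iota)>\gamma'$. ∎

The gap with Proposition 2.2 persists even if the last Newton step is credited with reaching residual $\varepsilon^\omega$. Indeed,
$$\gamma-\omega\,\frac{1-q}2=\min\Big\{\frac{q(\omega-1)}2,\ 1+\varrho-\omega\Big\}>0.$$

## 5 A Superlogarithmic Lower Bound in the Borderline Case

Now let $q=1$ and $\varrho=\rho$, assume (3.2), and permit only step sizes $\lambda\le1$. The construction of Section 4 acts on a single scale and gives no growing bound here. We instead place $m\asymp\log(1/\varepsilon)$ max-type functions, at geometrically spaced scales, on the same coordinates. Their slopes add up, so one subproblem requires the discovery of about $m^{3/2}$ coordinates. Hiding the fine scales at large heights keeps each call from revealing more than $1+\log^*m$ of them.

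For small $r$, set $\varepsilon:=r^{1+\rho/4}$, $\kappa_1:=\kappa/16$, and
$$m:=\Big\lfloor\frac\rho8\log_2\frac1r\Big\rfloor,\quad K:=\lfloor\sqrt m\rfloor,\quad N:=mK,\quad s:=\sqrt{\frac{\kappa_1}{64K}},\quad A:=r^{1+\rho/2}.$$
Define
$$a_{ij}:=A\,2^{-j-i/K}\qquad(1\le i\le N,\ 1\le j\le m).$$
Call a pair $(i,j)$ *visible at level $b\ge0$* if $sa_{ij}\ge\kappa_1b$. For $y\in W:=\mathbb R^N_+$, put
$$\psi_b(y):=s\sum_{j=1}^m\max\Big(\{0\}\cup\{a_{ij}-y_i\mid(i,j)\text{ is visible at level }b\}\Big).$$
Then $0\le\psi_0\le sA$ on $W$. The problem is $f:=0$ and
$$g(h,y):=\sup_{b\ge0}\ b\,\big(h+\psi_b(y)-\kappa_1b\big)\quad\text{for }y\in W,\tag{5.1}$$
with $g:=\infty$ elsewhere.

Hiding the invisible pairs could a priori cost $\kappa_1b$ in each of the $m$ summands. The next lemma shows that the total loss has no factor $m$. This keeps the subregularity modulus fixed.

**Lemma 5.1.** *For all $y\in W$ and $b\ge0$, we have $\psi_0(y)-2\kappa_1b\le\psi_b(y)\le\psi_0(y)$.*

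*Proof.* The upper bound is clear. Consider the indices $j$ whose summand in $\psi_b(y)$ is smaller than in $\psi_0(y)$. For each of them, the maximum in $\psi_0(y)$ is attained at an invisible pair $(i(j),j)$. Since $y\ge0$, the loss in that summand is at most $sa_{i(j)j}<\kappa_1b$.

For two such indices $j<j'$, adding the optimality inequalities for $i(j)$ and $i(j')$ gives
$$(2^{-j}-2^{-j'})\big(2^{-i(j)/K}-2^{-i(j')/K}\big)\ge0.$$
Hence $i(j)\le i(j')$, and so $a_{i(j')j'}\le a_{i(j)j}/2$. The losses are thus dominated by a geometric series with sum $2\kappa_1b$. ∎

We next describe $\partial g$. A *selection* is a set $I$ of pairs $(i,j)$ containing at most one pair for each $j$. Let $b_I$ be the largest level at which all its pairs are visible, with $b_\emptyset:=\infty$. On its domain, $g$ is the maximum of the finitely many functions
$$g_I(h,y):=\max_{0\le b\le b_I}\ b\Big(h+s\sum_{(i,j)\in I}(a_{ij}-y_i)-\kappa_1b\Big).$$
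Each $g_I$ is convex and $C^1$, since the maximizing $b$ is unique. Call $(b,I)$ *active* at $(h,y)$ if it attains $g(h,y)$. By the subdifferential rule for finite maxima, every element of $\partial g(h,y)$ has the form $(t,-p)$ with
$$t=\sum\mu_{b,I}\,b,\qquad p_i=s\sum\mu_{b,I}\,b\cdot\#\{j\mid(i,j)\in I\}+n_i.\tag{5.2}$$
Here the $\mu_{b,I}$ are convex weights on the active $(b,I)$, and $n_i\ge0$ with $n_iy_i=0$. If $(b,I)$ is active and $b>0$, then $I$ attains each of the $m$ maxima defining $\psi_b(y)$.

**Lemma 5.2.** *Problem (5.1) is a $\Delta$-ramp with $\Delta:=sA+A\sqrt N=o(\varepsilon)$. It is a $(1+\log^*m)$-chain for step sizes at most one.*

*Proof.* Write $S:=h+\psi_0(y)$. If $S\le0$, then $g=0$ and only $b=0$ is active. If $S>0$, Lemma 5.1 with $b=S/(4\kappa_1)$ gives $g\ge S^2/\kappa$. Every active $b$ then satisfies $b(S-\kappa_1b)\ge S^2/\kappa$. In both cases,
$$S_+/\kappa\le b\le16S_+/\kappa\quad\text{for every active }b.\tag{5.3}$$
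The same bounds hold for $t$ in (5.2).

The solution set consists of the feasible points with $S\le0$. Hence $\operatorname{dist}((h,y);\mathcal X^*)\le S_+\le\kappa t$. Together with (5.3) and $0\le\psi_0\le sA$, this proves (a), (b) and (c). The relation $\Delta=o(\varepsilon)$ follows from the choice of parameters.

Now let $z\in V_l$ and $(h,y):=\operatorname{Prox}_{\lambda g}(z)$ with $\lambda\le1$. For some subgradient (5.2) at $(h,y)$, we have $y_i=\lambda p_i$ for all $i>l$. Suppose that $y_i>0$ for such an $i$. Then $n_i=0$, so $S>0$ and some active selection contains a pair $(i,j)$. Its optimality gives $y_i\le a_{ij}\le A$. Taking $l=0$ proves (d).

For the chain property we may thus assume that $S>0$. Put $b_0:=S/\kappa$ and $Z_i:=y_i/(16sb_0)$. By (5.2) and (5.3), for $i>l$,
$$Z_i\le\#\{j\mid(i,j)\text{ belongs to an active selection}\}.\tag{5.4}$$
In particular, $Z_{l+1}\le m$.

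Let $i\ge l+2$, and let $(i,j)$ belong to an active selection at level $b$. Then $(i-1,j)$ is also visible at level $b$, so $a_{ij}-y_i\ge a_{i-1,j}-y_{i-1}$. Hence
$$y_{i-1}\ge(2^{1/K}-1)a_{ij}\ge a_{ij}/(2K).$$
Combining this with the visibility of $(i,j)$ gives
$$\kappa_1b_0/s\le a_{ij}\le2Ky_{i-1}.$$
By the choice of $s$, the ratio of the upper to the lower bound is $Z_{i-1}/2$. For fixed $i$, the numbers $a_{ij}$ halve as $j$ increases by one. Thus (5.4) yields
$$Z_i>0\ \Longrightarrow\ Z_{i-1}\ge2\ \text{ and }\ Z_i\le\log_2Z_{i-1}\qquad(i\ge l+2).$$
If $Z_i>0$ for some $i\ge l+2+\log^*m$, then $Z_{l+1+\log^*m}$ would be both at least $2$ and at most $1$. Therefore $(h,y)\in V_{l+1+\log^*m}$. ∎

**Lemma 5.3.** *For small $r$, problem (5.1) has a barrier on $[\varepsilon,r]$.*

*Proof.* Let $x^k=(h_k,y^k)$ be regular with $r_k\in[\varepsilon,r]$. Suppose that $\tilde x^k=(\tilde h,\tilde y)$ has $\tilde y_N=0$, and write $\xi^k=(t,-p)$. By Lemma 3.1(i) and (5.3), we have $t\ge\sigma_k/2$, and every active level at $\tilde x^k$ satisfies
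$$0<b\le16t\le48\sigma_k=O(r^{1+\rho}).$$
On the other hand, $sa_{ij}\ge sA4^{-m}\ge s\,r^{1+3\rho/4}$. So for small $r$, all pairs are visible at every active level.

Since $a_{Nj}-\tilde y_N>0$ for every $j$, each active selection contains exactly $m$ pairs. All of them have their first index in $J:=\{i\mid\tilde y_i<A\}$. Hence (5.2) gives
$$\sum_{i\in J}p_i\ge smt\ge sm\sigma_k/2.$$
By (2.1), $p=\alpha_k(\tilde y-y^k)-e^k_y$, where $e_y^k$ is the $y$-component of $e^k$. As $y^k\ge0$,
$$\sum_{i\in J}p_i\le\alpha_kAN+\sqrt N\,\tau_k.$$
Dividing the two estimates by $\sigma_k\sqrt N$, we get
$$\frac1{64}\le\frac{\sqrt{\kappa m}}{64K}=\frac{sm}{2\sqrt N}\le\frac{A\sqrt N}{h_k}+\frac{\tau_k}{\sigma_k}\le o(1)+\frac1{128}.$$
This is a contradiction for small $r$. ∎

**Theorem 5.1.** *Let the parameters be as in Section 1, with $q=1$, $\varrho=\rho$ and $\kappa\ge25600\,\nu/c$. For every $\delta>0$ there are $c_*,r_*>0$ such that the following holds for all sufficiently small $\varepsilon$.*

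*For every implementation with step sizes at most one, there are a problem and a starting point on which it makes at least*
$$c_*\,\frac{\log^{3/2}(1/\varepsilon)}{\log^*(1/\varepsilon)}$$
*calls before producing an iterate with residual at most $\varepsilon$. The problem satisfies Assumption 1.1, has dimension $O(\log^{3/2}(1/\varepsilon))$, and obeys (1.4) globally. The starting point satisfies $\operatorname{dist}(x^0;\mathcal X^*)\le\delta$ and $r_0\ge r_*$.*

*Proof.* By Lemmas 5.2 and 5.3, Proposition 3.1 applies with $\iota=\rho/4$, $M=N\asymp\log^{3/2}(1/\varepsilon)$ and $\Lambda=1+\log^*m$. ∎

The restriction on step sizes matters for this example. Since $f=0$, one call with $\lambda=1/\alpha_k$ would solve the subproblem, and we claim no superlogarithmic bound for unrestricted steps. Steps of size at most one suffice to evaluate $\mathcal G$ and $R_k$, and they suffice for the $O(\log(1/\varepsilon))$ bound of Proposition 2.2.

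## 6 An Inner Solver with Matching Exponents

We first approximate a long proximal step for $F$ by halving the regularization weight repeatedly. The errors of the stages accumulate in squared norm. With $J$ stages, each therefore needs accuracy only of order $J^{-1/2}$, which leads to the exponent $3/2$.

**Lemma 6.1.** *Under Assumption 1.1, let $0<\eta\le D\le1$ and $\beta\in(0,\frac12]$. Suppose that $\operatorname{dist}(y;\mathcal X^*)\le D$ and $\|y-\bar x\|+3D<1$. Put*
$$J:=\lceil\log_2(1/\beta)\rceil,\qquad \chi:=\beta^{(q-1)/2}D^{(1+q)/2}/\eta\ge1.$$
*Then $O(J^{3/2}\chi\log(2J\chi))$ calls with step sizes at most one produce $z,v$ with*
$$\beta(y+v-z)\in\partial F(z),\qquad\|v\|\le\eta,\qquad\|y+v-z\|\le2D.$$

*Proof.* Normalize $\min F=0$. Set $\beta_j:=2^{J-j}\beta$ and $\zeta:=\eta/\sqrt{3(J+1)}$. For $j=0,\dots,J$ we construct $z_j,v_j$ with
$$\beta_j(y+v_j-z_j)\in\partial F(z_j),\qquad\|v_j\|^2\le3(j+1)\zeta^2.\tag{6.1}$$
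By Proposition 2.1(ii), condition (6.1) implies $\|y+v_j-z_j\|\le2D$. In particular, $z_j\in\mathbb B_1(\bar x)$. Convexity and (1.4) then give
$$F(z_j)/\beta_j\le E_j:=\kappa\beta_j^q(2D)^{1+q}.\tag{6.2}$$
For $j=0$, apply Lemma 2.1 to $F+\frac{\beta_0}2\|\cdot-y\|^2$, starting from $y$. Since $\beta_0\in[1,2)$, this takes $O(\log(2+D/\zeta))$ calls.

Given $z_j,v_j$, put $\mu_j:=\zeta^2/E_j$ and
$$\Phi_j(z):=F(z)+\frac{\beta_{j+1}}2\big(\|z-y\|^2+\mu_j\|z-z_j\|^2\big).$$
Find $z_{j+1}$ and $e$ with $\beta_{j+1}e\in\partial\Phi_j(z_{j+1})$ and $\|e\|\le\zeta$. Set $d:=z_{j+1}-z_j$ and $v_{j+1}:=e-\mu_jd$. The inclusion in (6.1) then holds for $j+1$. The subgradient inequalities at $z_j$ and $z_{j+1}$ read
$$\frac{F(z_{j+1})-F(z_j)}{\beta_j}\ge\langle y+v_j-z_j,d\rangle,\qquad \frac{2(F(z_j)-F(z_{j+1}))}{\beta_j}\ge-\langle y+v_{j+1}-z_{j+1},d\rangle.$$
Adding them and using (6.2) gives $\langle v_j-v_{j+1},d\rangle\le E_j$. After multiplication by $\mu_j$, this becomes
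$$\langle v_{j+1}-v_j,\,v_{j+1}-e\rangle\le\zeta^2.$$
Consequently,
$$\|v_{j+1}\|^2-\|v_j\|^2\le2\zeta^2+2\langle v_{j+1}-v_j,e\rangle-\|v_{j+1}-v_j\|^2\le3\zeta^2.$$
This completes the induction, and we output $z_J,v_J$.

To count calls, apply the same calculation with $e=0$. It shows that the exact minimizer of $\Phi_j$ lies within $\eta/\mu_j$ of $z_j$. Use Lemma 2.1 with $L'=L+\beta_{j+1}(1+\mu_j)\ge1$ and $\mu=\beta_{j+1}\mu_j$. Then
$$\frac{L'}{\mu}\le1+\frac{(L+1)E_j}{\beta_{j+1}\zeta^2}=O(J\chi^2),$$
and the argument of the logarithm in that lemma is $2+(L'/\mu)\eta/\zeta$. Each stage therefore takes $O(\sqrt J\chi\log(2J\chi))$ calls. ∎

**Theorem 6.1.** *For the parameters of Section 1 there are $r^\circ>0$ and a deterministic inner solver with the following property. The solver uses the constants $q,L,\kappa$ and step sizes at most one. If Assumption 1.1 holds, $x^k\in\operatorname{dom}g\cap\mathbb B_{1/2}(\bar x)$ and $0<r_k\le r^\circ$, then it finds a point satisfying (1.3) in*
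$$O\big(r_k^{-\gamma}\log^{7/2}(1/r_k)\big)$$
*calls. In the borderline case it needs $O\big(\log^{3/2}(1/r_k)\log\log(1/r_k)\big)$ calls.*

*Proof.* We drop the index $k$ and take $r^\circ$ small, so that $\alpha=cr^\rho\le\frac12$ and $\tau=\nu r^{1+\varrho}$.

**A small subgradient suffices.** Suppose that $\operatorname{dist}(0;\partial Q(z))\le\tau$. The first condition in (1.3) holds at $z$ by Proposition 2.1(i). Strong convexity gives $Q(z)-\min Q\le\tau^2/(2\alpha)=o(r^2)$. The inclusion $\mathcal G(x)-\nabla f(x)\in\partial g(x-\mathcal G(x))$ and convexity of $g$ give
$$Q(x-t\mathcal G(x))-Q(x)\le-tr^2+\tfrac12(L+1)t^2r^2\qquad(0\le t\le1).$$
Hence $Q(x)-\min Q\ge r^2/(2L+2)$, and the second condition holds as well.

**The exponent $\rho/2$.** Since $(I-H)\mathcal G(x)\in\partial Q(x-\mathcal G(x))$, the minimizer of $Q$ is within $O(r/\alpha)$ of $x$. Lemma 2.1 finds a suitable $z$ in $O(r^{-\rho/2}\log(1/r))$ calls. This settles the case $\gamma=\rho/2$. It remains to attain the exponent $\gamma_1:=1+\varrho-(1+q)\omega/2$.

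**Initialization.** Write $Q=F+P$, where $P$ is the smooth part of (1.2) minus $f$. Then
$$\nabla P(x)=0,\qquad\|\nabla^2P(z)\|\le\alpha+L\|z-x\|.$$
Proposition 2.1(iii) provides a bound $D_0\asymp r^q$ on $\operatorname{dist}(x;\mathcal X^*)$. Since $\rho\le q$, we have $D_0=O(\alpha)$.

Apply Lemma 6.1 with $y=x$, $\beta=\alpha$ and $D=\eta=D_0$. It gives a point $z_0$ within $3D_0$ of $x$ at which $Q$ has a subgradient of norm $O(\alpha D_0)$. By strong convexity, $Q(z_0)-\min Q=O(\alpha D_0^2)$. For the same reason, the level set $\{Q\le Q(z_0)\}$ lies within distance $R$ of $x$, for a known $R\asymp D_0$ with $R\ge D_0$.

**Iteration.** Put
$$\beta:=2(\alpha+11LR)\asymp\alpha,\qquad D:=3R,\qquad\eta:=\min\{D,\tau/(7\beta)\}\asymp\tau/\alpha.$$
The mapping $\nabla P$ is $\beta/2$-Lipschitz within distance $11R$ of $x$. Given $z_l$ in the level set, let $y:=z_l-\nabla P(z_l)/\beta$. Then $\|y-x\|\le2R$ and $\operatorname{dist}(y;\mathcal X^*)\le D$. For small $r^\circ$, Lemma 6.1 applies. It gives $z_{l+1}$ and $v$ with $\|z_{l+1}-x\|\le11R$, $\|v\|\le\eta$, and
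$$\xi:=\beta(z_l-z_{l+1}+v)+\nabla P(z_{l+1})-\nabla P(z_l)\in\partial Q(z_{l+1}).$$

Let $d:=\|z_{l+1}-z_l\|$. If $d\le4\eta$, then $\|\xi\|\le7\beta\eta\le\tau$, and we stop. Otherwise $\|\xi\|\le2\beta d$, and
$$Q(z_l)-Q(z_{l+1})\ge\langle\xi,z_l-z_{l+1}\rangle\ge\frac{\beta d^2}4,\qquad Q(z_{l+1})-\min Q\le\frac{2\beta^2d^2}\alpha.$$
So $z_{l+1}$ stays in the level set. Since $\beta\asymp\alpha$, the gap $Q-\min Q$ contracts by a fixed factor. A round that does not stop begins with a gap of at least $4\beta\eta^2$. There are therefore $O(\log(2D/\eta))$ rounds.

Every use of Lemma 6.1 has $J=O(\log(1/r))$ and $\chi=O(r^{-\gamma_1})$. The total is $O(r^{-\gamma_1}\log^{7/2}(1/r))$. In the borderline case both $\chi$ and $D/\eta$ are $O(1)$, which gives the sharper bound. ∎

**Corollary 6.2.** *Under Assumption 1.1, let $f$ be quadratic and $x^0\in\operatorname{dom}g\cap\mathbb B_{1/4}(\bar x)$. Suppose that $r_0$ is below a threshold depending only on the fixed parameters. With the solver of Theorem 6.1, the method reaches residual $\varepsilon<r_0$ in $O(\varepsilon^{-\gamma}\log^{7/2}(1/\varepsilon))$ calls in total. In the borderline case the total is $O(\log^{3/2}(1/\varepsilon)\log\log(1/\varepsilon))$.*

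*Proof.* All steps are unit steps. By (2.1) and Proposition 2.1, we have $r_{k+1}=O(r_k^\omega)$ and $\|x^{k+1}-x^k\|=O(r_k^q)$ while $x^k\in\mathbb B_{1/2}(\bar x)$. For small $r_0$, the iterates therefore stay in that ball, and $\log(1/r_k)$ grows at least geometrically. Summing the bounds of Theorem 6.1 over the indices with $r_k>\varepsilon$ proves the claim. ∎

For nonquadratic losses, the same summation applies to the superlinear phase provided by [11, Theorem 4.1]. For small $\delta$, the problems in Theorems 4.1 and 5.1 satisfy the hypotheses of Corollary 6.2. Thus the exponents $\gamma$ and $3/2$ are exact in their respective oracle models.

The lower bounds arise from the first condition in (1.3). The second condition was used only to ensure feasibility and unit steps. The bounds do not cover variants that abandon a subproblem once $\|\mathcal G\|$ is small, randomized solvers, solvers that read the entries of the problem data, or problems of fixed dimension.
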